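# On the largest Bayes factor of a class of σ-stable Poisson–Kingman models against the two parameter Poisson–Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract** The class $\mathcal Q$ of Favaro, Lomeli and Teh is obtained by giving an arbitrary distribution to the tilting parameter of a normalized generalized Gamma process of index $\sigma\in(0,1)$. We ask how much better a prior in $\mathcal Q$ can fit a data set than the best two parameter Poisson–Dirichlet process, when both are used in a mixture model with the same kernel and base measure. For a common index $\sigma$, we show that the largest ratio of maximized marginal likelihoods, over all kernels, base measures and samples of size $n$, never exceeds $\sigma^{-1/2}$. It equals $(1+o(1))(\sigma+n^{-\sigma})^{-1/2}$ uniformly in $\sigma$. If $\sigma$ is also fitted on both sides, the largest ratio is asymptotic to $(\log n/\log\log n)^{1/2}$, and it is below $\sqrt{10}$ for every $n\le5\times10^9$. By contrast, for the class of all σ-stable Poisson–Kingman models with a fixed common index, the largest ratio has exact order $n^{\sigma/2}$.

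**Keywords** Bayes factor · Bayesian nonparametrics · Mixture model · Normalized generalized Gamma process · σ-stable Poisson–Kingman model · Two parameter Poisson–Dirichlet process

## 1 Introduction

Since Lo (1984), the standard Bayesian nonparametric model for continuous observations has been the mixture

$$
Y_i\mid X_i\overset{\text{ind}}{\sim}\kappa(\cdot\mid X_i),\qquad X_i\mid P\overset{\text{iid}}{\sim}P,\qquad i=1,\dots,n. \tag{1}
$$

Here $\kappa$ is a kernel density and $P$ is a discrete random probability measure. The atoms of $P$ are drawn independently from a nonatomic base measure $\alpha_0$, and independently of their weights. After the Dirichlet process, the most common choices of $P$ are the two parameter Poisson–Dirichlet (PD) process (Pitman and Yor 1997; Ishwaran and James 2001) and the normalized generalized Gamma (GG) process (Lijoi et al. 2007). Both are σ-stable Poisson–Kingman (σ-PK) models in the sense of Pitman (2003).

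Favaro et al. (2015) placed the two processes in one tractable class $\mathcal Q$, indexed by $\sigma$ and by a distribution $F$ on the half line. The same class was studied by James (2013). One of their motives was to learn what is gained by exchanging one process for the other, or by leaving both for a different σ-PK model. They showed that the choice of $F$ can give the prior on the number of clusters several modes or a wide spread.

This suggests a question which, to our knowledge, has not been posed: *how strongly can data favour a prior in $\mathcal Q$ over the two parameter PD family?* Since $F$ is infinite dimensional, one might expect the answer to grow quickly with $n$.

We show that it hardly grows at all. For a common $\sigma\in(0,1)$, kernel and base measure, the Bayes factor of any prior in $\mathcal Q$ against the best fitting PD process is at most $\sigma^{-1/2}$. This follows from an elementary domination of priors, but it leaves open what happens when $\sigma$ is small or is estimated. Our main result, Theorem 8, settles both cases. The largest possible Bayes factor is asymptotic to $(\sigma+n^{-\sigma})^{-1/2}$ uniformly in $\sigma$, and to $(\log n/\log\log n)^{1/2}$ when $\sigma$ is fitted on both sides. The phenomenon does not extend to the whole σ-PK class, where for fixed $\sigma$ the largest Bayes factor has order $n^{\sigma/2}$.

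The closest comparison known to us is that of Arbel and Favaro (2021). For a fixed σ-PK prior and large $n$, they approximate the one-step predictive probabilities by a rule of PD form. The PD likelihood itself is analysed by Franssen and van der Vaart (2022) and Balocchi et al. (2022). Our upper bounds concern the whole marginal likelihood, hold for every sample size, and are uniform in the data and in $F$.

Several ingredients are borrowed. The comparison of an exponential with a power is the one behind the comparison of Chernoff and moment bounds (Philips and Nelson 1995). Envelopes for tilted stable laws with uniformly bounded constants were built, for simulation, by Devroye (2009). Our lower bounds for $\mathcal Q$ combine the Savage–Dickey density ratio (Dickey 1971) with the Beta and generalized Gamma auxiliary variables in Sect. 4.1 of Favaro et al. (2015).

Section 2 recalls the priors and defines the quantities to be computed. Section 3 contains the results on the class $\mathcal Q$. Section 4 treats the reverse comparison and the full σ-PK class. Proofs are in the Appendix.

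## 2 Preliminaries

### 2.1 σ-PK models and the class $\mathcal Q$

Fix $\sigma\in(0,1)$, and let $f_\sigma$ be the positive stable density with Laplace transform $e^{-\lambda^\sigma}$. Let $h\ge0$ satisfy $\int hf_\sigma=1$. The σ-PK model $P_{\sigma,h}$ is constructed by drawing $T$ with density $hf_\sigma$, and taking as weights the normalized jumps of a σ-stable subordinator on $[0,1]$ conditioned to have sum $T$. The conditional law of $P_{\sigma,h}$ given $T$ does not depend on $h$, so the law of $P_{\sigma,h}$ is linear in $h$. See Pitman (2003) for this construction and for the following examples.

**Example 1** For $\theta>-\sigma$, the two parameter PD process $\mathcal P_{\sigma,\theta}$ corresponds to

$$
h(t)=p(t;\sigma,\theta)=\frac{t^{-\theta}}{c(\theta)},\qquad c(\theta)=\frac{\Gamma(\theta/\sigma+1)}{\Gamma(\theta+1)}.
$$

We write $\mathcal P_{0,\theta}$, $\theta>0$, for the Dirichlet process.

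**Example 2** For $\tau\ge0$, the normalized GG process $\mathcal G_{\sigma,\tau}$ corresponds to

$$
h(t)=g(t;\sigma,\tau)=e^{\tau^\sigma-\tau t}.
$$

In particular, $\mathcal G_{\sigma,0}=\mathcal P_{\sigma,0}$.

For a distribution $F$ on $[0,\infty)$, the prior $\mathcal Q_{\sigma,F}$ corresponds to $h=\int g(\cdot\,;\sigma,\tau)F(d\tau)$. For $\theta>0$, it equals $\mathcal P_{\sigma,\theta}$ when $\tau^\sigma$ has a standard Gamma distribution with shape $\theta/\sigma$ (Pitman and Yor 1997, Proposition 21).

### 2.2 Partitions and marginal likelihoods

Let $\Pi_n$ be the partition of $[n]=\{1,\dots,n\}$ generated by the ties among $X_1,\dots,X_n$. Under a σ-PK model, a partition $\pi$ with $k$ blocks has probability

$$
\Pr[\Pi_n=\pi]=V_{n,k}\prod_{c\in\pi}(1-\sigma)_{|c|-1}, \tag{2}
$$

where $(a)_j=a(a+1)\cdots(a+j-1)$. By Proposition 9 of Pitman (2003), $V_{n,k}=\int V_{n,k}(t)h(t)f_\sigma(t)\,dt$, with

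$$
V_{n,k}(t)=\frac{\sigma^k t^{-n}}{\Gamma(n-k\sigma)f_\sigma(t)}\int_0^t v^{n-k\sigma-1}f_\sigma(t-v)\,dv. \tag{3}
$$

In the two examples the weights are

$$
V^{\mathcal P}_{n,k}(\theta)=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}
=\frac{\sigma^{k-1}\Gamma(\theta/\sigma+k)}{c(\theta)\Gamma(\theta+n)} \tag{4}
$$

and, as in Proposition 8 of Favaro et al. (2015),

$$
V^{\mathcal G}_{n,k}(\tau)=\frac{\sigma^k}{\Gamma(n)}\int_0^\infty u^{n-1}(u+\tau)^{k\sigma-n}e^{\tau^\sigma-(u+\tau)^\sigma}du. \tag{5}
$$

The first expression in (4) also applies when $\sigma=0$. We put

$$
R_{n,k}(\tau,\theta)=V^{\mathcal G}_{n,k}(\tau)\big/V^{\mathcal P}_{n,k}(\theta).
$$

The marginal likelihood of data $y_1,\dots,y_n$ in model (1) is

$$
m(P)=\sum_\pi\Pr[\Pi_n=\pi]\prod_{c\in\pi}\ell(c),\qquad
\ell(c)=\int\prod_{i\in c}\kappa(y_i\mid x)\,\alpha_0(dx). \tag{6}
$$

A *problem of size $n$* is a choice of $\kappa$, $\alpha_0$ and $y_1,\dots,y_n$ such that every $\ell(c)$ is finite and at least one product in (6) is positive.

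**Definition 3** With the outer suprema taken over all problems of size $n$, let

$$
\mathcal B_n(\sigma)=\sup\frac{\sup_F m(\mathcal Q_{\sigma,F})}{\sup_{\theta>-\sigma}m(\mathcal P_{\sigma,\theta})},
\qquad
\mathcal B_n=\sup\frac{\sup_{0<\sigma<1,\,F}\,m(\mathcal Q_{\sigma,F})}{\sup_{0\le\sigma<1,\,\theta>-\sigma}m(\mathcal P_{\sigma,\theta})}.
$$

Define $\mathcal B^{\mathrm{PK}}_n(\sigma)$ in the same way as $\mathcal B_n(\sigma)$, with numerator $\sup_h m(P_{\sigma,h})$.

The quantity $m(\mathcal Q_{\sigma,F})$ is an average of $m(\mathcal G_{\sigma,\tau})$, which is continuous at $\tau=0$. Therefore (2) and (6) give

$$
\mathcal B_n(\sigma)\le\sup_{\tau>0}\ \inf_{\theta\ge0}\ \max_{1\le k\le n}R_{n,k}(\tau,\theta),
\qquad
\mathcal B_n\le\sup_{0<\sigma<1}\mathcal B_n(\sigma). \tag{7}
$$

## 3 Bayes factors for the class $\mathcal Q$

Throughout, given $\tau>0$, we write

$$
\zeta=\tau^\sigma,\qquad\theta_0=\sigma\zeta.
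$$

### 3.1 Domination of priors and posteriors

A PD process with $\theta>0$ is a continuous mixture of normalized GG processes. The first result says that it also contains a single normalized GG process as a mixture component, with weight greater than $\sqrt\sigma$.

**Theorem 4** *Let $\sigma\in(0,1)$ and $\tau>0$. For every measurable set $A$ of probability measures,*

$$
\Pr[\mathcal G_{\sigma,\tau}\in A]\le C(\sigma,\zeta)\Pr[\mathcal P_{\sigma,\theta_0}\in A],
$$

*where*

$$
C(\sigma,\zeta)=\frac{\Gamma(\zeta+1)\,(e/\zeta)^{\zeta}}{\Gamma(\theta_0+1)\,(e/\theta_0)^{\theta_0}}<\frac1{\sqrt\sigma}.
$$

Since the last bound is free of $\tau$, it can be integrated. Let $\bar{\mathcal P}_{\sigma,F}$ be the PD process with index $\sigma$ and random parameter $\theta=\sigma\mathcal T^\sigma$, where $\mathcal T$ has distribution $F$.

**Corollary 5** *For every $\sigma\in(0,1)$, every $F$ and every problem,*

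$$
m(\mathcal Q_{\sigma,F})\le\sigma^{-1/2}m(\bar{\mathcal P}_{\sigma,F}).
$$

*If $m(\mathcal Q_{\sigma,F})\ge m(\bar{\mathcal P}_{\sigma,F})$, then the posterior law of $(P,X_1,\dots,X_n)$ under $\mathcal Q_{\sigma,F}$ is at most $\sigma^{-1/2}$ times its posterior law under $\bar{\mathcal P}_{\sigma,F}$. This condition holds whenever $F=\delta_{\hat\tau}$ and $\hat\tau$ maximizes $m(\mathcal G_{\sigma,\tau})$ over $\tau\ge0$.*

Thus, whenever the data favour $\mathcal Q_{\sigma,F}$ at all, the two posteriors are within $1-\sqrt\sigma$ in total variation. In that case a credible set of level $1-a$ under $\bar{\mathcal P}_{\sigma,F}$ has level at least $1-a/\sqrt\sigma$ under $\mathcal Q_{\sigma,F}$.

There is also a predictive reading, because $\log m$ is the sum of the successive log predictive densities. On any data sequence, the cumulative log score of $\mathcal Q_{\sigma,F}$ never exceeds that of $\bar{\mathcal P}_{\sigma,F}$ by more than $\frac12\log(1/\sigma)$.

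### 3.2 Finite sample bounds

The bound $\sigma^{-1/2}$ diverges as $\sigma\to0$. To take the sample size into account, we move the PD parameter slightly above $\theta_0$.

**Proposition 6** *Let $\sigma\in(0,1)$, $\tau>0$ and $H_{n-1}=\sum_{j=1}^{n-1}1/j$.*

*(i) For $1\le k\le n$,*

$$
V^{\mathcal G}_{n,k}(\tau)\le\frac{\prod_{i=1}^{k-1}(\theta_0+\sigma/2+i\sigma)}{(\theta_0+1)_{n-1}},
$$

*and hence $R_{n,k}(\tau,\theta_0+\sigma/2)\le e^{\sigma H_{n-1}/2}$.*

*(ii) Let $n\ge2$ and $y=\theta_0/(\theta_0+n-1)$. There is $\theta\in(\theta_0,\theta_0+\sigma/2)$, depending only on $\sigma$, $\tau$ and $n$, such that*

$$
\max_{1\le k\le n}R_{n,k}(\tau,\theta)^2\le\frac{e^{1/\zeta}}{\sigma(1-y)+y^\sigma}.
$$

Part (i) and Theorem 4 together give a bound that involves no parameter of the prior.

**Theorem 7** *Let $x_n\ge1$ solve $x_n\log x_n=H_{n-1}$. For all $n\ge1$ and $\sigma\in(0,1)$,*

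$$
\mathcal B_n(\sigma)\le\min\{\sigma^{-1/2},\,e^{\sigma H_{n-1}/2}\}\le\sqrt{x_n},
\qquad
\mathcal B_n\le\sqrt{x_n}.
$$

Since $H_{n-1}\le\log(1.79\,n)$, we obtain

$$
\mathcal B_n<2\quad\text{for }n\le143,\qquad\qquad
\mathcal B_n<\sqrt{10}\quad\text{for }n\le5\times10^9.
$$

The first range includes both data sets of Favaro et al. (2015), which have $n=82$ and $n=120$. The value $\sqrt{10}$ is the threshold at which Jeffreys (1961) starts to call evidence substantial.

The value of $\theta$ matched to $\tau$ in these bounds is nonnegative and depends only on $(\sigma,\tau,n)$. Theorem 7 therefore has a fully Bayesian version. For each $n$ and each hyperprior on $(\sigma,\tau)$, there is a hyperprior on $(\sigma,\theta)$, chosen before the data are seen, against which the Bayes factor is at most $\sqrt{x_n}$. The inequalities hold partition by partition. They consequently survive any common prior on the parameters of $\kappa$ and $\alpha_0$ that is independent of the weights of $P$.

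### 3.3 Sharpness

The next theorem determines both quantities to first order.

**Theorem 8** *As $n\to\infty$:*

*(i)* $\displaystyle\sup_{0<\sigma<1}\left|\mathcal B_n(\sigma)\sqrt{\sigma+n^{-\sigma}}-1\right|\to0$;

*(ii)* $\displaystyle\mathcal B_n\sim\sqrt{\frac{\log n}{\log\log n}}$.

*Both statements remain true if the problems are restricted to Gaussian location kernels of arbitrary variance and a standard Gaussian base measure.*

For fixed $\sigma$, part (i) gives $\mathcal B_n(\sigma)\to\sigma^{-1/2}$, so the constant in Corollary 5 cannot be improved by any other choice of hyperprior on $\theta$. To first order, the gain from $\mathcal Q$ is greatest when $\sigma$ is about $\log\log n/\log n$.

The two terms in $\sigma+n^{-\sigma}$ come from the two auxiliary variables of Favaro et al. (2015). Under $\mathcal P_{\sigma,\theta}$ with $\theta>0$, they write the latent tilting parameter as $\mathcal T=V(1-Z)$, where $V$ and $Z$ are independent given the partition. For large $\theta$, the prior variance of $\log\mathcal T^\sigma$ is about $\sigma/\theta$. At the partitions used in the proof, $Z$ and $V$ leave fractions of about $\sigma$ and $n^{-\sigma}$ of this variance in the posterior. The Bayes factor is the resulting increase in the height of the density.

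## 4 Two further comparisons

### 4.1 The reverse direction

If $\tau$ is fitted, the normalized GG process does at least as well as every PD process with the same $\sigma$ and with $\theta\ge0$, because the latter is a mixture over $\tau$. If the parameters are fixed, the comparison is very asymmetric.

**Proposition 9** *Fix $\sigma\in(0,1)$, $\tau>0$ and $\theta>-\sigma$. With the supremum taken over all problems of size $n$,*

$$
\log\sup\frac{m(\mathcal P_{\sigma,\theta})}{m(\mathcal G_{\sigma,\tau})}\sim(1+\sigma)\Big(\frac{n\tau}{\sigma}\Big)^{\sigma/(1+\sigma)},\qquad n\to\infty.
$$

Replacing $\mathcal G_{\sigma,\tau}$ by $\mathcal P_{\sigma,\theta_0}$ thus costs at most $\frac12\log(1/\sigma)$ in log marginal likelihood. The opposite replacement can cost a power of $n$.

### 4.2 All σ-PK models

A general σ-PK model can concentrate $T$ on an arbitrarily short interval. The next result measures what this freedom is worth.

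**Theorem 10** *For every fixed $\sigma\in(0,1)$ there are constants $0<c_\sigma\le C_\sigma<\infty$ such that, for all large $n$,*

$$
c_\sigma n^{\sigma/2}\le\mathcal B^{\mathrm{PK}}_n(\sigma)\le C_\sigma n^{\sigma/2}.
$$

For fixed $\sigma$, therefore, enlarging the PD family to $\mathcal Q$ gains a bounded factor, whereas enlarging it to all σ-PK models can gain a polynomial one.

## Appendix: Proofs

We write $\mathrm B$ for the Beta function, $\psi$ for the digamma function, and $\Gamma(a,u)=\int_u^\infty w^{a-1}e^{-w}dw$. The variable $\gamma_a$ is standard Gamma with shape $a$, and $b=\theta/\sigma$. We use Stirling's formula in the form

$$
\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\omega(x)},\qquad x>0.
$$

Binet's function $\omega$ is positive, decreasing and convex, and $\omega(x)<1/(12x)$.

Let $M$ be the maximum of $n-1$ independent standard exponential variables, with $M=0$ if $n=1$. Then

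$$
\Pr[M\le x]=(1-e^{-x})^{n-1},\qquad \mathbb E e^{-aM}=\frac{(n-1)!}{(a+1)_{n-1}}.
$$

Substitute $u+\tau=\tau e^x$ in (5) and write $w=\zeta e^{\sigma x}$. This gives

$$
V^{\mathcal G}_{n,k}(\tau)=\frac{\sigma^ke^\zeta}{\Gamma(n)}\int_0^\infty(1-e^{-x})^{n-1}w^ke^{-w}dx
=\frac{\sigma^{k-1}e^\zeta}{\Gamma(n)}\,\mathbb E\,\Gamma(k,\zeta e^{\sigma M}). \tag{8}
$$

Dividing by (4), we find for $\theta>0$ that

$$
R_{n,k}(\tau,\theta)=\frac{e^\zeta\,\Gamma(b)}{\Gamma(b+k)\,\mathrm B(\theta,n)}\int_0^\infty(1-e^{-x})^{n-1}w^ke^{-w}dx. \tag{9}
$$

### A.1 Proofs of Theorem 4 and Corollary 5

The ratio

$$
\frac{g(t;\sigma,\tau)}{p(t;\sigma,\theta_0)}=c(\theta_0)\,e^\zeta\,t^{\theta_0}e^{-\tau t}
$$

is largest at $t=\theta_0/\tau$. Since $\tau^{\theta_0}=\zeta^\zeta$, its maximum is $C(\sigma,\zeta)$. As $\theta_0<\zeta$,

$$
C(\sigma,\zeta)=\sigma^{-1/2}e^{\omega(\zeta)-\omega(\theta_0)}<\sigma^{-1/2}.
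$$

Theorem 4 follows because the conditional law given $T$ is common to the two priors.

We record one more bound. The function $\Gamma(x+1)(e/x)^x$ increases from $1$, since its logarithmic derivative is $\psi(x+1)-\log x>0$. Hence

$$
C(\sigma,\zeta)^2\le2\pi e^{1/6}x\qquad\text{whenever }x\ge\max\{1,\zeta\}. \tag{10}
$$

Integrating Theorem 4 with respect to $F$ shows that the law of $\mathcal Q_{\sigma,F}$ is at most $\sigma^{-1/2}$ times that of $\bar{\mathcal P}_{\sigma,F}$. The same holds for the joint laws of $(P,X_1,\dots,X_n)$. Multiplying by the likelihood and integrating over a set $A$, we get

$$
m(\mathcal Q_{\sigma,F})\Pr\nolimits_{\mathcal Q}[A\mid\text{data}]\le\sigma^{-1/2}\,m(\bar{\mathcal P}_{\sigma,F})\Pr\nolimits_{\bar{\mathcal P}}[A\mid\text{data}].
$$

This proves the first two assertions of Corollary 5. The third holds because, for $\theta\ge0$, $m(\mathcal P_{\sigma,\theta})$ is an average of the values $m(\mathcal G_{\sigma,\tau})$. ∎

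### A.2 Proofs of Proposition 6 and Theorem 7

*Part (i).* For real $a>0$, let

$$
A(a)=\sup_{u>0}u^\zeta\,\Gamma(a,u).
$$

The supremum is attained at some $u_a\in(0,\infty)$, where $u_a^ae^{-u_a}=\zeta\,\Gamma(a,u_a)$. Since $\Gamma(a+1,u)=a\Gamma(a,u)+u^ae^{-u}$, it follows that

$$
\mathbb E[\gamma_a\mid\gamma_a>u_a]=a+\zeta.
$$

The function $\log A$ is a finite supremum of convex functions, so it is convex and locally absolutely continuous. At a point $a$ of differentiability, its derivative equals that of the touching function $a'\mapsto\log\{u_a^\zeta\,\Gamma(a',u_a)\}$. By Jensen's inequality,

$$
(\log A)'(a)=\mathbb E[\log\gamma_a\mid\gamma_a>u_a]\le\log(a+\zeta).
$$

Integrate over $[i,i+1]$ and use the concavity of the logarithm to obtain $A(i+1)\le(\zeta+i+\tfrac12)A(i)$. Since $A(1)=(\zeta/e)^\zeta$,

$$
\Gamma(k,u)\le u^{-\zeta}(\zeta/e)^\zeta\prod_{i=1}^{k-1}\big(\zeta+i+\tfrac12\big),\qquad u>0.
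$$

Insert this in the last expression in (8) and use the formula for $\mathbb Ee^{-\theta_0M}$. The result is the stated bound on $V^{\mathcal G}_{n,k}$. By (4), it implies

$$
R_{n,k}(\tau,\theta_0+\sigma/2)\le\prod_{j=1}^{n-1}\Big(1+\frac{\sigma/2}{\theta_0+j}\Big)\le e^{\sigma H_{n-1}/2}.
$$

*Part (ii).* Let $r\in(0,1)$, to be chosen below. Put $s=1-r$, $d=n-1$ and $\theta=\theta_0+\sigma r/2$, so that $b=\zeta+r/2$. As $w^k=\zeta^{-\zeta}e^{-\theta_0x}w^{\zeta+k}$, formula (9) reads

$$
R_{n,k}(\tau,\theta)=\frac{(e/\zeta)^\zeta\,\Gamma(\zeta+r/2)}{\mathrm B(\theta,n)}
\int_0^\infty\Big[e^{-\theta_0x}(1-e^{-x})^d\Big]\Big[\frac{w^{\zeta+k}e^{-w}}{\Gamma(\zeta+k+r/2)}\Big]dx.
$$

Apply Hölder's inequality with exponents $1/r$ and $1/s$, and extend the second integral to all real $x$. The integral above is then at most

$$
\mathrm B(\theta_0/r,\,d/r+1)^r\ \sigma^{-s}N(\zeta+k),\qquad
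N(z)=\frac{s^z\,\Gamma(z/s)^s}{\Gamma(z+r/2)}.
$$

We claim that $N$ is decreasing on $(0,\infty)$. With $u=z/s-1/2$,

$$
(\log N)'(z)=\log s+\psi(u+\tfrac12)-\psi(su+\tfrac12).
$$

If $u\le0$, this is negative because $\psi$ increases. For $u>0$, note that convexity gives

$$
\psi'(v+\tfrac12)=\sum_{j\ge0}(v+\tfrac12+j)^{-2}<\int_v^\infty x^{-2}dx=\frac1v,\qquad v>0.
$$

Integrating over $v\in[su,u]$ proves the claim.

We may therefore replace $N(\zeta+k)$ by $N(\zeta)$. This removes the dependence on $k$ and gives

$$
R_{n,k}(\tau,\theta)\le
\Big\{\sigma^{-s}\Big(\frac{es}{\zeta}\Big)^{\zeta}\Gamma(\zeta/s)^s\Big\}\,
\Big\{\frac{\mathrm B(\theta_0/r,\,d/r+1)^r}{\mathrm B(\theta_0,n)}\Big\}\,
\Big\{\frac{\mathrm B(\theta_0,n)}{\mathrm B(\theta,n)}\Big\}. \tag{11}
$$

By Stirling's formula, the first factor is at most

$$
\sigma^{-s}(2\pi s/\zeta)^{s/2}e^{s^2/(12\zeta)}.
$$

For the second factor, the same formula gives, for $t>0$,

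$$
\mathrm B(t\theta_0,\,td+1)=\Big(\frac{2\pi(1-y)}{t\theta_0}\Big)^{1/2}\big\{y^{\theta_0}(1-y)^d\big\}^t\,e^{tD(t)},
$$

where

$$
D(t)=\frac{\omega(t\theta_0)}{t}+\int_d^{d+\theta_0}-\omega'(tv)\,dv.
$$

The function $D$ is decreasing, because $\omega$ is positive, decreasing and convex. Comparing $t=1/r$ with $t=1$, we see that the second factor is at most

$$
r^{r/2}\Big(\frac{\theta_0}{2\pi(1-y)}\Big)^{s/2}.
$$

The third factor is

$$
\prod_{j=0}^{d}\Big(1+\frac{\sigma r/2}{\theta_0+j}\Big)
\le\exp\Big\{\frac{\sigma r}{2}\Big(\frac1{\theta_0}+\log\frac1y\Big)\Big\}
=e^{r/(2\zeta)}y^{-\sigma r/2}.
$$

Multiplying the three bounds, squaring, and using $r+s^2/6\le1$, we obtain

$$
R_{n,k}(\tau,\theta)^2\le e^{1/\zeta}\Big(\frac{s}{\sigma(1-y)}\Big)^s\Big(\frac r{y^\sigma}\Big)^r.
$$

The choice $r=y^\sigma/\{\sigma(1-y)+y^\sigma\}$ proves (ii).

*Theorem 7.* The first inequality follows from (7), Theorem 4 and part (i). If $\sigma\ge1/x_n$, then $1/\sigma\le x_n$. Otherwise $e^{\sigma H_{n-1}}\le e^{H_{n-1}/x_n}=x_n$. The bound on $\mathcal B_n$ follows from (7). ∎

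### A.3 Three lemmas for the lower bounds

**Lemma 11** *Let $\pi$ be a partition of $[n]$. There are problems indexed by $\varepsilon>0$, with Gaussian location kernel and standard Gaussian base measure, and constants $a_\varepsilon>0$, such that*

$$
a_\varepsilon m(P)\to\Pr[\Pi_n=\pi]\qquad(\varepsilon\to0),
$$

*uniformly over all the priors considered above.*

*Proof* Take kernel variance $\varepsilon^2$, and put $y_i=j$ when $i$ is in the $j$th block of $\pi$. If $c$ lies within one block of $\pi$, then $\varepsilon^{|c|-1}\ell(c)$ has a finite positive limit. Otherwise $\ell(c)$ vanishes faster than any power of $\varepsilon$. Hence $\varepsilon^{n-|\pi|}\prod_{c\in\pi'}\ell(c)$ has a positive limit for $\pi'=\pi$, and tends to zero for every other $\pi'$. The sum (6) is finite and its probabilities are at most one, so the convergence is uniform. ∎

Consequently, each quantity in Definition 3 is at least the corresponding ratio with $m(P)$ replaced by $\Pr[\Pi_n=\pi]$.

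**Lemma 12** *Let $\sigma\in(0,1)$, $\theta>0$ and $k\in[n]$ depend on $n$, with $\theta\to\infty$ and $\theta/n\to0$. Then*

$$
\sup_{\tau>0}R_{n,k}(\tau,\theta)\ge(1-o(1))\Big(\sigma+\frac b{b+k}\Big)^{-1/2}.
$$

*Proof* Let $\phi_a(x)=\exp(ax-e^x)/\Gamma(a)$ be the density of $\log\gamma_a$. Let $\beta$ be a Beta$(\theta,n)$ variable independent of $\gamma_{b+k}$, and let $\varphi$ be the density of

$$
W=\log\gamma_{b+k}+\sigma\log\beta.
$$

Since $w^k=\zeta^{-b}e^{-\theta x}w^{b+k}$, formula (9) says that

$$
R_{n,k}(\tau,\theta)=\frac{\varphi(\log\zeta)}{\phi_b(\log\zeta)}.
$$

The denominator is at most $(b/e)^b/\Gamma(b)\le\sqrt{b/(2\pi)}$.

As $b\ge\theta\to\infty$ and $\theta/n\to0$, the independent variables

$$
\sqrt{b+k}\,\log\frac{\gamma_{b+k}}{b+k}\qquad\text{and}\qquad\sqrt\theta\,\log\frac{(\theta+n)\beta}{\theta}
$$

are asymptotically standard normal. For the second, write $\beta$ as a ratio of Gamma variables with shapes $\theta$ and $\theta+n$; the denominator contributes $O_p(\sqrt{\theta/n})$. Put

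$$
v=\frac1{b+k}+\frac{\sigma^2}\theta.
$$

Then $(W-a_n)/\sqrt v$ is asymptotically standard normal for suitable constants $a_n$. For each $\eta>0$,

$$
2\eta\sqrt v\,\sup\varphi\ge\Pr\big[|W-a_n|\le\eta\sqrt v\,\big].
$$

Letting $n\to\infty$ and then $\eta\to0$ gives $\sup\varphi\ge(1-o(1))(2\pi v)^{-1/2}$. The lemma follows because $\log\zeta$ ranges over the real line and $bv=\sigma+b/(b+k)$. ∎

To locate the best fitting $\theta$, put $L=\log n$ and

$$
\Lambda=\sum_{j=1}^{n-1}\frac1{\theta+j},\qquad
J_n(\theta)=\theta\Big\{\Big(\frac{\theta+n}{\theta+1}\Big)^\sigma-1\Big\}.
$$

For $0\le\sigma<1$ and $\theta>-\sigma$,

$$
\log\frac{\theta+n}{\theta+1}\le\Lambda\le\frac1{1-\sigma}+1+L. \tag{12}
$$

For $\sigma\in(0,1)$ and $n\geq2$, the function $J_n$ increases on $(0,\infty)$. Indeed, with $t=\theta+1$, it is the product of $\theta/(\theta+1)$ and $t\{(1+(n-1)/t)^\sigma-1\}$, and the second factor increases by concavity.

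**Lemma 13** *Let $\sigma\in(0,1)$ and $2\le k<n$. Then $V^{\mathcal P}_{n,k}$ attains its maximum on $(-\sigma,\infty)$. Every maximizer $\theta$ satisfies*

$$
k-1\le(b+1)(e^{\sigma\Lambda}-1). \tag{13}
$$

*If $\theta>0$, it also satisfies*

$$
k-1\ge b(e^{\sigma\Lambda}-1)\ge\frac{J_n(\theta)}\sigma,\qquad\frac b{b+k}\le e^{-\sigma\Lambda}. \tag{14}
$$

*Proof* The function (4) tends to zero at both ends of $(-\sigma,\infty)$. At a maximizer,

$$
\sum_{i=1}^{k-1}\frac1{\theta+i\sigma}=\Lambda. \tag{15}
$$

Thus $\sigma\Lambda=\sum_{i=1}^{k-1}1/(b+i)$. This sum is at least $\log\{(b+k)/(b+1)\}$. For $b>0$ it is at most $\log\{(b+k-1)/b\}$. These bounds and (12) give the assertions. ∎

### A.4 Proof of Theorem 8

For (i), it suffices to consider an arbitrary sequence $\sigma=\sigma_n$, and we may pass to subsequences.

*Upper bound in (i).* If $\sigma$ is bounded away from zero, use $\mathcal B_n(\sigma)^2\le1/\sigma$. Suppose now that $\sigma\to0$.

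If $n^{-\sigma}\ge\sigma^{3/4}$, then $\sigma=o(n^{-\sigma})$. The bound $\mathcal B_n(\sigma)^2\le(1.79\,n)^\sigma$ from Theorem 7 is then sufficient.

If $n^{-\sigma}<\sigma^{3/4}$, we use (7) and split the range of $\zeta$. For $\zeta\le\sigma^{-1/2}$, Theorem 4 and (10) give

$$
\max_kR_{n,k}(\tau,\theta_0)^2=O(\sigma^{-1/2})=o\big(1/(\sigma+n^{-\sigma})\big).
$$

For $\zeta>\sigma^{-1/2}$, apply Proposition 6(ii). Here $e^{1/\zeta}\le e^{\sqrt\sigma}$ and $y\ge\sqrt\sigma/n$. The function $\sigma(1-y)+y^\sigma$ increases on $(0,1]$, so

$$
\sigma(1-y)+y^\sigma\ge\sigma(1-1/n)+\sigma^{\sigma/2}n^{-\sigma}=(1-o(1))(\sigma+n^{-\sigma}).
$$

Both estimates are uniform in $\zeta$, as required.

*Lower bound in (i).* The probability of the partition into singletons under $\mathcal P_{\sigma,\theta}$ tends to one as $\theta\to\infty$, and these priors belong to $\mathcal Q$. Hence $\mathcal B_n(\sigma)\ge1$ by Lemma 11. This settles the case $\sigma\to1$.

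Suppose that $\sigma\le1-\delta$ for a fixed $\delta>0$. Put

$$
a=\frac{n^\sigma-1}\sigma,\qquad k=\lceil La\rceil.
$$

Since $L\le a\le Ln^\sigma$, we have $2\le k<n$ for large $n$. Let $\theta$ maximize $V^{\mathcal P}_{n,k}$.

By (12), $\Lambda\le L+K$ with $K=1+1/\delta$, and so $(e^{\sigma\Lambda}-1)/\sigma\le e^K(a+1)$. Then (13) gives

$$
\theta+\sigma\ge\frac{La-1}{e^K(a+1)}\to\infty.
$$

Next let $\theta_1=L^{2/\delta}$ and $L'=L-\log(\theta_1+1)$. For large $n$ we have $L'\ge L/2$, so $1-e^{-\sigma L'}\ge\frac12(1-n^{-\sigma})$ by concavity. It follows that

$$
J_n(\theta_1)\ge\theta_1(e^{\sigma L'}-1)\ge\frac{\theta_1\,(n^\sigma-1)}{2(\theta_1+1)^\sigma}\ge\frac{L^2}4(n^\sigma-1)>\sigma(k-1).
$$

By (14) and the monotonicity of $J_n$, we have $\theta\le\theta_1$. In particular, Lemma 12 applies. Moreover, (12) and (14) give

$$
\frac b{b+k}\le\Big(\frac{\theta_1+1}n\Big)^\sigma.
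$$

If $\sigma\le L^{-1/2}$, the right side is $(1+o(1))n^{-\sigma}$. Otherwise it is at most $e^{-\sqrt L/2}=o(\sigma)$. Lemma 12 and Lemma 11, applied to any partition with $k$ blocks, complete the proof of (i).

*Part (ii).* The upper bound follows from Theorem 7, since $x_n\sim L/\log L$. For the lower bound we construct a partition for which the fitted index has the critical size. Fix $\delta\in(0,1)$ and put

$$
k=\lceil L^3\rceil,\qquad q=\Big\lceil\exp\frac{L}{(1+\delta)\log L}\Big\rceil.
$$

Let $\pi$ have $k-1$ blocks of size $q$ and one block containing the remaining elements. This is possible for large $n$ because $kq=n^{o(1)}$.

For fixed $n$, the PD probability of $\pi$ is at most a constant times

$$
\frac{(\theta+\sigma)(1-\sigma)}{(\theta+1)(\theta+2)}\le\frac{\min\{\theta+\sigma,\,1-\sigma\}}{\theta+2}.
$$

It therefore attains its maximum over $0\le\sigma<1$, $\theta>-\sigma$. Let $(\sigma,\theta)$ be a maximizer. The first order conditions are (15) and

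$$
\sum_{i=1}^{k-1}\frac i{\theta+i\sigma}\le S:=\sum_{c\in\pi}\sum_{j=1}^{|c|-1}\frac1{j-\sigma}, \tag{16}
$$

with equality in (16) if $\sigma>0$. In either case they imply

$$
\sigma S=k-1-\theta\Lambda. \tag{17}
$$

We first show that $\sigma\to0$. We have $S\ge(k-1)\log q+1/(1-\sigma)$, while (12) gives $-\theta\Lambda\le\sigma/(1-\sigma)+1+L$. Hence (17) yields $\sigma(k-1)\log q\le k+L$. So $\sigma\to0$, and consequently $S\sim k\log q$.

We next show that $\sigma L\to\infty$. If $\theta>0$, then (15) gives

$$
\frac k\theta\ge\Lambda\ge\frac{n-1}{\theta+n},
$$

so that $\theta\le2k$ for large $n$. Whatever the sign of $\theta$, (12) now gives $\Lambda\sim L$, and then $\theta\le(1+o(1))k/L$. On the other hand, (16) gives

$$
\theta+k\sigma\ge\frac{k(k-1)}{2S}\sim\frac k{2\log q}.
$$

Since $\log q=o(L)$, it follows that $\sigma L\to\infty$. In particular $\sigma>0$, and Lemma 13 applies.

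If $\theta>0$, then (14) gives

$$
\theta\Lambda\le\frac{k\,\sigma\Lambda}{e^{\sigma\Lambda}-1}=o(k).
$$

If $\theta\le0$, then $|\theta|\Lambda=O(L)=o(k)$. Thus (17) shows that

$$
\sigma\sim\frac1{\log q}\sim\frac{(1+\delta)\log L}L,\qquad e^{\sigma\Lambda}=L^{1+\delta+o(1)}.
$$

By (13),

$$
\theta+\sigma\ge\sigma(k-1)e^{-\sigma\Lambda}=L^{1-\delta+o(1)}\to\infty.
$$

Also $\theta\le2k=o(n)$, and (14) gives $b/(b+k)\le L^{-1-\delta+o(1)}=o(\sigma)$. Lemmas 11 and 12 now yield

$$
\mathcal B_n\ge(1-o(1))\,\sigma^{-1/2}=(1-o(1))\sqrt{\frac L{(1+\delta)\log L}}.
$$

Let $\delta\to0$. All the lower bounds used only the Gaussian problems of Lemma 11, which proves the last assertion of the theorem. ∎

### A.5 Proof of Proposition 9

By (6) and Lemma 11, the supremum equals $\max_k1/R_{n,k}(\tau,\theta)$. By (4),

$$
\log\{V^{\mathcal P}_{n,k}(\theta)/V^{\mathcal P}_{n,k}(0)\}=O(\log n)
$$

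uniformly in $k$, so we may take $\theta=0$. Then (8) gives

$$
R_{n,k}(\tau,0)=e^\zeta\Pr[\gamma_k>\zeta e^{\sigma M}],
$$

with $\gamma_k$ and $M$ independent. This is smallest at $k=1$, where it equals

$$
e^\zeta\int_\zeta^\infty e^{-w}\big(1-\tau w^{-1/\sigma}\big)^{n-1}dw.
$$

Put $w=w_nu$, with $w_n=\{(n-1)\tau/\sigma\}^{\sigma/(1+\sigma)}$. The logarithm of the integrand is at most $-w_n(u+\sigma u^{-1/\sigma})$, and it is asymptotic to this expression uniformly for $u$ near $1$. The function $u+\sigma u^{-1/\sigma}$ has minimum $1+\sigma$, attained at $u=1$. By Laplace's method, the logarithm of the integral is asymptotic to $-(1+\sigma)w_n$. ∎

### A.6 Proof of Theorem 10

In this proof, the constants in $\lesssim$ and $\asymp$ depend only on $\sigma$. Put $z=z(t)=(\sigma/t)^{\sigma/(1-\sigma)}$. The density $f_\sigma$ is positive and continuous on $(0,\infty)$, and its classical asymptotics (Zolotarev 1986, Sect. 2.5) give

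$$
tf_\sigma(t)\asymp z^{1/2}e^{-(1-\sigma)z}\quad(t\le\sigma),\qquad\qquad tf_\sigma(t)\asymp t^{-\sigma}\quad(t>\sigma). \tag{18}
$$

*Upper bound.* Let $u\ge1$ and $x=z/u$. Since $t^{-\sigma}=\sigma^{-\sigma}z^{1-\sigma}$, (18) implies, for all $t>0$,

$$
t^{1-\sigma u}f_\sigma(t)\lesssim\sqrt u\;\sigma^{-\sigma u}(u/e)^{u(1-\sigma)}\;(1+x)^{1/2}(xe^{1-x})^{u(1-\sigma)}.
$$

The product of the last two factors is bounded, because $xe^{1-x}\le1$ and $u\ge1$. By Stirling's formula,

$$
t^{1-\sigma u}f_\sigma(t)\lesssim\frac{\Gamma(u+1/2)}{\Gamma(\sigma u)},\qquad t>0,\ u\ge1. \tag{19}
$$

The same calculation with $x=1$ shows that the two sides of (19) have the same order when $t\le\sigma$ and $u=z(t)$.

Fix $t>0$. Put $u_0=z(t)\ge1$ if $t\le\sigma$, and $u_0=-1$ otherwise. Let $\theta=\theta(t)=\sigma(u_0+1/2)$. Except when $t>\sigma$ and $k=1$, we can bound $f_\sigma(t-v)$ in (3) by (19) with $u=u_0+k$. Evaluating the resulting Beta integral and dividing by (4), we get

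$$
\frac{V_{n,k}(t)}{V^{\mathcal P}_{n,k}(\theta)}\lesssim\frac{\Gamma(n+\theta)}{\Gamma(n+\sigma u_0)}\cdot\frac{c(\theta)}{t^{1-\sigma u_0}f_\sigma(t)}. \tag{20}
$$

If $t\le\sigma$, the second factor has order $\Gamma(\sigma u_0)/\Gamma(\theta)$. The right side of (20) then has the order of

$$
\frac{(\theta)_n}{(\sigma u_0)_n}\le\prod_{j=0}^{n-1}\Big(1+\frac{\sigma/2}{\sigma+j}\Big)\lesssim n^{\sigma/2}.
$$

If $t>\sigma$, the second factor is bounded by (18), and the first is $\Gamma(n-\sigma/2)/\Gamma(n-\sigma)\lesssim n^{\sigma/2}$.

In the excepted case, (2) gives $V_{n,1}(t)\le1/(1-\sigma)_{n-1}$, while $V^{\mathcal P}_{n,1}(-\sigma/2)=1/(1-\sigma/2)_{n-1}$. The ratio is again $\lesssim n^{\sigma/2}$.

Thus $V_{n,k}(t)\lesssim n^{\sigma/2}V^{\mathcal P}_{n,k}(\theta(t))$ for all $t$ and $k$. Inserting this in (6) and integrating against $h(t)f_\sigma(t)\,dt$ proves the upper bound.

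*Lower bound.* Let $\pi$ have $k=\lceil n^\sigma\rceil$ blocks, and let $\theta$ maximize $V^{\mathcal P}_{n,k}$. Choose a constant $\theta_1>0$ with $\theta_1(\theta_1+1)^{-\sigma}>\sigma$. For large $n$ we have $J_n(\theta_1)>\sigma(k-1)$, so $-\sigma<\theta\le\theta_1$ by (14).

Under $\mathcal P_{\sigma,\theta}$, the density of $\log T$ at $\log t$ is $t^{1-\theta}f_\sigma(t)/c(\theta)$. It is bounded uniformly over this range of $\theta$, by (18) and because $c(\theta)$ is bounded away from zero.

By (4),

$$
\int t^{-\theta}V_{n,k}(t)f_\sigma(t)\,dt=\frac{\sigma^{k-1}\Gamma(\theta/\sigma+k)}{\Gamma(\theta+n)}.
$$

Taking two logarithmic derivatives in $\theta$ gives

$$
\operatorname{Var}(\log T\mid\Pi_n=\pi)=\sigma^{-2}\psi'(b+k)-\psi'(\theta+n)\lesssim1/k.
$$

By Chebyshev's inequality, there is an interval $I$ of length $\lesssim k^{-1/2}$ such that $\Pr[\log T\in I\mid\Pi_n=\pi]\ge3/4$.

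Take $h(t)$ proportional to $p(t;\sigma,\theta)\mathbf 1\{\log t\in I\}$. The probability of $\pi$ under $P_{\sigma,h}$, divided by its probability under $\mathcal P_{\sigma,\theta}$, is

$$
\frac{\Pr[\log T\in I\mid\Pi_n=\pi]}{\Pr[\log T\in I]}\gtrsim\sqrt k\ge n^{\sigma/2}.
$$

Lemma 11 completes the proof. ∎
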